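# Minimax Rates, up to Logarithms, for Learning to Match Independent Queries and Documents on Any Bipartite Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching models are trained on the edges of a bipartite graph, in which a query meets many documents and a document meets many queries. We determine how much can be learned from such a graph when it is fixed in advance and the objects on its vertices are drawn independently from two unknown distributions. Consider any graph with $N$ edges and any class of binary matching rules that has a null query and a null document. For noiseless responses from the class, we give a formula for the minimax error that is exact up to powers of $\log N$. The class enters through the number of patterns it produces on an $a\times b$ grid, and the graph through its largest subgraph with query degrees at most $b$ and document degrees at most $a$. The upper bound needs no null objects and extends to noisy and misspecified responses. For bilinear classifiers with feature dimensions $d_x,d_y$ and latent dimension $d$, every biregular graph with $n$ queries and $m$ documents has minimax error $\min\{1,\ d_x/n+d_y/m+d(d_x+d_y)/N\}$, up to logarithms. Uniform convergence cannot give the general result, even for $d=1$. Our learner is improper and is not computationally efficient.

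**Keywords:** learning to match, bipartite graph, networked examples, minimax rate, generalization analysis

## 1. Introduction

In web search, recommendation and drug design, a response is attached to a pair of objects, and each object is reused in many pairs. The training set is therefore a bipartite graph. It may have millions of edges but far fewer vertices, and its degrees are usually uneven. A basic question is how accurately it lets us match a new query with a new document.

Wu, Lu and Li (2013) asked this question for the bilinear model $x^\top L_xL_y^\top y$, which includes Partial Least Squares (PLS) and their Regularized Mapping to Latent Structures (RMLS). Their generalization bound led them to conclude that many objects of both types are needed. In their sampling model, however, each query draws its own documents, whereas documents are shared in their click graphs. They also give no lower bound. It remained open how queries, documents and edges trade off, and whether the arrangement of the edges matters.

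Some assumption is needed before further edges at a vertex can help. If documents may depend arbitrarily on the query, all documents of a query may be copies of one another. We use the standard model of networked examples, in which the graph is arbitrary and the objects on its vertices are independent. The general guarantees known in this model treat a graph as worth at most as many independent pairs as its largest matching. For bilinear classifiers they ask for about $d(d_x+d_y)$ queries and as many documents.

We give an answer for each graph and each class separately. Say that a graph *fills* the shape $(a,b)$ if it has a subgraph with at least $ab/2$ edges, query degrees at most $b$ and document degrees at most $a$. Let $\Gamma(a,b)$ be the logarithm of the largest number of patterns that the class produces on $a$ queries and $b$ documents. For binary classes with null objects and noiseless responses, the minimax error is, up to powers of $\log N$,

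$$\sup\Big\{\frac{\Gamma(a,b)}{ab}\ :\ \text{the graph does not fill }(a,b)\Big\}.$$

The paper makes three contributions:

1. An upper bound for every graph and every finite-valued class, which tolerates noise and misspecification.
2. A lower bound for binary classes with null objects, which matches the upper bound up to logarithms.
3. Explicit rates for bilinear matching, including a family of graphs on which the error decays as the inverse *square* of the matching number.

## 2. Related Work

Two-layer sampling of queries and documents was analyzed by Chen, Liu and Ma (2010) and by Wu, Lu and Li (2013). Their graphs are unions of stars. They allow documents to depend on the query, so their model and ours do not contain each other.

For general graphs, the usual method splits the edges into sets of independent examples (Janson, 2004; Usunier et al., 2005; London et al., 2013). Zhang and Amini (2022) survey it. The closest work is that of Wang, Guo and Ramon (2017), who reweight the edges and obtain the fractional matching number as an effective sample size. For bipartite graphs this equals the matching number. Our results show that the matching number does not determine the error, and identify what does. Chen et al. (2026) also define an effective sample size for a bipartite graph, in a different problem where the graph describes an unknown correspondence between inputs and labels.

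For complete graphs, the theory of U-statistics applies (Clémençon et al., 2008). Livni and Mansour (2019), Coregliano and Malliaris (2024), and Holzman et al. (2026) show that on product spaces the VC dimensions of the slices, obtained by fixing one argument, govern learnability or uniform estimation. Srebro et al. (2004) count low-rank sign patterns to analyze independently sampled matrix entries. We know of no earlier characterization of rates that covers all graphs, even for bilinear classifiers.

Our proofs borrow several tools:

- transductive prediction (Haussler, Littlestone and Warmuth, 1994);
- entropy bounds on Bayesian learning curves (Haussler, Kearns and Schapire, 1994; Yang and Barron, 1999);
- Maurey's sampling argument (Pisier, 1981);
- Gibbs posteriors (Catoni, 2007);
- conditionally independent copies of random variables (Zhang and Yeung, 1998).

The new steps are Lemmas 2 and 3, which convert between descriptions of a matrix, and their iteration in Lemma 4.

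## 3. A Framework for Learning on a Bipartite Graph

Let $\mathcal X$ and $\mathcal Y$ be the query space and the document space. We take them countable to avoid questions of measurability. Let $G$ be a bipartite graph with query vertices $\mathcal U$, document vertices $\mathcal V$, $N\ge2$ edges and no isolated vertex. Put $\ell=\lceil\log_2N\rceil+3$. Other logarithms are natural, and $c,C$ denote positive absolute constants.

**Assumption 1** *The graph is fixed. All queries $x_u\sim\mu$, $u\in\mathcal U$, and all documents $y_v\sim\nu$, $v\in\mathcal V$, are independent. Given these, the edges carry independent responses $R_{uv}\sim\mathrm{Bernoulli}(r(x_u,y_v))$, where $r:\mathcal X\times\mathcal Y\to[0,1]$. The test pair $(x,y)\sim\mu\times\nu$ is independent of the data.*

The learner sees the graph, its objects and its responses. It does not know $\mu$, $\nu$ or $r$.

### 3.1 Model

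Let $\mathcal H$ be a nonempty class of functions from $\mathcal X\times\mathcal Y$ to a fixed finite subset of $[0,1]$. Its *grid entropy* is

$$\Gamma(a,b)=\max_{x_1,\dots,x_a,\ y_1,\dots,y_b}\ \log\big|\{(h(x_i,y_j))_{i\le a,\,j\le b}:h\in\mathcal H\}\big|.$$

Repeated objects are allowed, and $\Gamma$ is nondecreasing in both arguments.

Let $M_G(a,b)$ be the largest number of edges in a subgraph with query degrees at most $b$ and document degrees at most $a$. By the max-flow min-cut theorem,

$$M_G(a,b)=\min_{\mathcal U'\subseteq\mathcal U,\ \mathcal V'\subseteq\mathcal V}\Big(b|\mathcal U'|+a|\mathcal V'|+\#\{\text{edges avoiding }\mathcal U'\cup\mathcal V'\}\Big).\tag{1}$$

The graph *fills* $(a,b)$ if $M_G(a,b)\ge ab/2$. Our central quantity is

$$\Psi=\Psi(\mathcal H,G)=\sup\Big\{\frac{\Gamma(a,b)}{ab}:G\text{ does not fill }(a,b)\Big\}.$$

Restricting the supremum to $a,b\le3N$ loses at most a factor 4. Indeed, if $a>3N$, splitting the rows into groups gives $\Gamma(a,b)\le\frac{2a}{3N}\Gamma(3N,b)$, and $(3N,b)$ is never filled. Columns are treated in the same way.

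For a $\{0,1\}$-valued class, the *minimax error* is

$$\mathcal E(\mathcal H,G)=\inf_{\hat h}\ \sup_{\mu,\ \nu,\ r\in\mathcal H}\ \Pr\big(\hat h(x,y)\ne r(x,y)\big),$$

where the infimum is over all learners, possibly randomized. The class *has null objects* if there are a query $x_\varnothing$ and a document $y_\varnothing$ such that all members of $\mathcal H$ agree on every pair containing either of them. For bilinear models, the zero vectors are null objects.

### 3.2 Special Cases

If $G$ is a perfect matching, the training pairs are independent and $M_G(a,b)=N$. For a class of VC dimension $D$, Sauer's lemma gives the familiar $\Psi=O(D\log N/N)$.

Call $G$ *biregular* if its $n$ queries have a common degree and its $m$ documents have a common degree. Then

$$M_G(a,b)=\min\{N,\ nb,\ ma\}.\tag{2}$$

The upper bound is clear. Equal weights on all edges give a feasible flow of this value, and integrality of flows gives the subgraph.

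Finally, let $S(n,m,t)$ consist of $n$ central queries with $t$ private documents each, together with $m$ central documents with $t$ private queries each. Then

$$M_G(a,b)=n\min(b,t)+m\min(a,t).\tag{3}$$

An unfilled shape of this graph has either $\max(a,b)>t$, or both $a>2n$ and $b>2m$.

## 4. A Minimax Learning Rule

### 4.1 The Rule

Add two isolated test vertices $u_0,v_0$ to $G$, and consider the following finite game.

There is an unknown matrix $Z$ with entries in $[0,1]$, with $|\mathcal U|+1$ rows and $|\mathcal V|+1$ columns. Independent uniform bijections $\phi$ and $\psi$ assign rows to the query vertices and columns to the document vertices. We call these the *positions* of the vertices. A strategy sees $\phi$, $\psi$ and independent responses $R_{uv}\sim\mathrm{Bernoulli}(Z_{\phi(u),\psi(v)})$ on the edges. It predicts $Z_{\phi(u_0),\psi(v_0)}$ by a number in $[0,1]$, and its risk is its expected squared error.

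For a finite set $\mathcal M$ of matrices, let $\alpha(Z)$ be the smallest mean squared entrywise distance from $Z$ to a member of $\mathcal M$.

**Algorithm 1**

1. Place the test objects on $u_0$ and $v_0$.
2. Draw $\phi$ and $\psi$, and list all queries and documents in order of position.
3. Let $\mathcal M$ be the set of matrices that $\mathcal H$ produces on these two lists.
4. Choose, as a function of $G$ and $\mathcal M$ only, a strategy minimizing $\max_Z\{\mathrm{risk}(Z)-480\ell^3\alpha(Z)\}$.
5. Output its prediction $\hat r$ on the observed responses.

### 4.2 Outline of the Analysis

By minimax duality we may suppose that $Z$ is drawn from a known prior. We give the learner a *hint* that nearly reveals $Z$, and then remove the hint in stages.

If the hint carries $T$ units of information, one of $J$ disjoint batches of data reveals at most $T/J$ about it. We use such a batch to build a much shorter hint that is almost as accurate. The construction alternates two operations.

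- If $\Gamma(a,b)\le\varepsilon ab$, then descriptions of about $a$ rows let us describe a further row with about $\varepsilon b$ units of information.
- If the graph fills a shape somewhat larger than $(a,b)$, such a row can be recovered from simulated responses on $b$ documents. The simulation for $a$ rows costs little more information than the batch reveals.

We halve $b$ until a row needs no description of its own. Each stage divides the information in the hint by 16. It multiplies the error by only $1+1/(2\ell)$, apart from a small additive term. After $\ell$ stages the hint can be dropped.

## 5. Generalization Analysis

We first give the upper and lower bounds for general classes, and then evaluate them for bilinear models. The proofs are in Appendix B. All statements are under Assumption 1.

**Theorem 1** *For every graph $G$ and every finite-valued class $\mathcal H$, Algorithm 1 satisfies, for all $\mu$, $\nu$ and $r$,*

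$$\mathbb E\big(\hat r-r(x,y)\big)^2\le C\ell^{23}\,\Psi(\mathcal H,G)+\frac CN+C\ell^3\inf_{h\in\mathcal H}\mathbb E\big(h(x,y)-r(x,y)\big)^2.$$

The first term cannot be improved beyond logarithms, even without noise.

**Theorem 2** *Let $\mathcal H$ be a binary class with null objects and at least two members. For every graph $G$ there are $\mu,\nu$ such that every learner, even one that knows $\mu$ and $\nu$, has expected squared error at least $c\,\Psi(\mathcal H,G)/\ell^3$ for some $r\in\mathcal H$.*

Together these give the characterization.

**Theorem 3** *For every graph $G$ and every binary class $\mathcal H$ with null objects and at least two members,*

$$c\,\ell^{-3}\,\Psi(\mathcal H,G)\ \le\ \mathcal E(\mathcal H,G)\ \le\ C\ell^{23}\,\Psi(\mathcal H,G).$$

Now let $\mathcal X=\mathbb Q^{d_x}$, $\mathcal Y=\mathbb Q^{d_y}$ and $1\le d\le\min(d_x,d_y)$. Let $\mathcal B_d$ be the class of rules $\mathbb 1[x^\top L_xL_y^\top y>0]$ with $L_x\in\mathbb R^{d_x\times d}$ and $L_y\in\mathbb R^{d_y\times d}$. Define

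$$\omega(a,b)=\max\{\min(a,d_x)\min(b,d),\ \min(a,d)\min(b,d_y)\},$$

$$\Phi(G)=\sup\Big\{\frac{\omega(a,b)}{ab}:G\text{ does not fill }(a,b)\Big\}.$$

**Theorem 4** *For every graph $G$,*

$$c\,\ell^{-3}\,\Phi(G)\le\mathcal E(\mathcal B_d,G)\le C\ell^{24}\,\Phi(G).$$

*Moreover, suppose that $r(x,y)=g(x^\top L_xL_y^\top y)$ for a known nondecreasing function $g:\mathbb R\to[0,1]$ and unknown $L_x,L_y$ of latent dimension $d$. Then expected squared error $C\ell^{24}\Phi(G)$ is achievable.*

The second statement covers noisy clicks generated by a PLS or RMLS score, and it needs no bound on norms or sparsity. For biregular graphs the rate has a closed form.

**Theorem 5** *If $G$ is biregular with $n$ queries, $m$ documents and $N$ edges, then $\Phi(G)$ is within absolute constant factors of*

$$\min\Big\{1,\ \frac{d_x}{n}+\frac{d_y}{m}+\frac{d(d_x+d_y)}{N}\Big\}.$$

## 6. Discussion

**Three separate resources.** By Theorem 5, a biregular graph needs about $d_x$ queries, $d_y$ documents and $d(d_x+d_y)$ edges, up to logarithms. The latent dimension appears only in the last count. Compared with the matching-number bound, this saves a factor of at least $d$ in the number of objects on each side. If $n=m$ and $d_x=d_y$, the error falls in inverse proportion to the degree until the degree reaches $d$. Further edges then help by at most logarithmic factors.

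**The arrangement of a regular graph hardly matters.** By (2), $\Psi$ depends on a biregular graph only through $n$, $m$ and $N$. For every class in Theorem 3, an expander and a union of small complete graphs with the same three counts are therefore equally informative, up to logarithms.

**Uneven graphs can beat the matching number.** Take $G=S(n,m,nm)$ with $n\ge d_x$ and $m\ge d_y$. By (3), every unfilled shape has $ab>nm$, and $(5n,5m)$ is unfilled. Hence $\Phi(G)$ is of order

$$\frac{d(d_x+d_y)}{nm},$$

although the largest matching has only $n+m$ edges. A log collected by query and a log collected by document thus combine multiplicatively.

**A known retrieval rule.** Suppose that responses are observed only on edges with $s(x_u,y_v)=1$, for a known binary function $s$. Set the missing responses to zero, and apply Theorem 1 to $sr$ and the class $s\mathcal H$, whose grid entropy is no larger. The same upper bound then holds for $\mathbb E[s\cdot(\hat r-r)^2]$. We do not claim that it is tight for each $s$.

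## 7. Conclusion

For independent queries and documents, we have determined the noiseless minimax error, up to logarithms, on every bipartite graph and for every binary class with null objects. Appendix A shows that this rate cannot in general be reached by bounding the gap between training and test error uniformly over the class.

Several questions remain. We have not optimized the powers of $\ell$, and they are too large for numerical use. The learner is not efficient, and its output need not be bilinear. Under misspecification we lose a factor $\ell^3$ on the approximation error, so Theorem 1 is not an excess risk bound. Graphs chosen by an unknown rule that looks at the objects are outside our model.

## Appendix A. A Consistent Solution With Constant Error

Take $G=S(n,n,n^2)$, $d=1$ and $d_x=d_y=2n$. By (3), every unfilled shape has $ab>n^2$. Since $\omega\le2n$, we get $\Phi(G)\le2/n$, so the minimax error is $O(\log^{24}n/n)$.

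Let $\mu$ and $\nu$ be uniform on the coordinate vectors, and let $r=0$. Let $L_x$ be the indicator vector of the coordinates used by no central query, and define $L_y$ in the same way from the central documents. Every edge has a central endpoint, so this model has score zero on all edges and fits all responses.

Each of $L_x,L_y$ has at least $n$ ones, so the test error is at least $1/4$. This happens for every sample. The model also satisfies the row constraints of RMLS with unit bounds.

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 1

The proof uses four lemmas. Set

$$K=480\ell^3,\qquad J=48K\ell,\qquad\lambda=2^{16}J\ell^3,\qquad\varepsilon=4\lambda^2K\,\Psi=O(\ell^{17}\Psi).$$

An *$(a,b)$-piece* is a subgraph with at least $4ab$ edges, query degrees at most $b$ and document degrees at most $a$.

**Lemma 1** *Suppose that $G$ fills $(\lambda a,\lambda b)$ for each of $L$ shapes $(a,b)$, and that $2^{16}QL\le\lambda$. Then for any list of $Q$ of these shapes, with repetitions allowed, $G$ contains vertex-disjoint pieces of the listed shapes.*

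**Proof** For the $i$th shape, let $E_i$ be the edge set of a subgraph witnessing the hypothesis. Give each vertex $z$ the weight $\sum_i\deg_{E_i}(z)/|E_i|$. The total weight is $2L$. We extract the pieces one at a time, each on vertices of total weight at most $1/(2Q)$. Thus at least half of every $E_i$ always avoids the used vertices.

To extract an $(a,b)$-piece, fix $\lambda^2ab/4$ such edges of the corresponding $E_i$. Select each unused vertex independently with probability $q=2^{12}/\lambda$. Keep each fixed edge whose endpoints are both selected, independently with probability $2^{-17}$.

The number of kept edges has mean $32ab$. Given that an edge is kept, the expected number of other kept edges is at most $b/32$ at its query and at most $a/32$ at its document. The variance is therefore at most $32ab(1+(a+b)/32)\le64a^2b^2$.

Call a kept edge overloaded if its query has more than $b$ kept edges or its document has more than $a$. By Markov's inequality, the expected number of overloaded edges is at most $2ab$. By the inequalities of Chebyshev and Markov, each of the following events has probability at most $1/4$:

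- fewer than $16ab$ edges are kept;
- more than $8ab$ edges are overloaded;
- the selected vertices have weight more than $8Lq$.

Choose an outcome in which none occurs, and delete the overloaded edges. Since $8Lq\le1/(2Q)$, the result is a piece as required. ∎

We now work in the game of Section 4.1, with $Z$ drawn from a finitely supported prior. For the rest of the lemmas, $x$ and $y$ denote row and column numbers, and $Z_x$ is row $x$ of $Z$. Let $h(Z)$ be a nearest member of $\mathcal M$, and let $\alpha=\mathbb E\,\alpha(Z)$. All random variables take finitely many values. We write $H$ for entropy and $I$ for mutual information.

A *history* $\mathcal F$ consists of the positions of a nonrandom set of vertices other than $u_0,v_0$, together with the responses on a nonrandom set of edges between these vertices. Let $X$ and $Y$ be the sets of rows and columns that $\mathcal F$ leaves unassigned. Write $\|f\|^2=|Y|^{-1}\sum_{y\in Y}f(y)^2$. A *fresh* row is drawn uniformly from $X$, independently of everything else given $\mathcal F$. Fresh columns are defined in the same way. Since $X$ and $Y$ are independent uniform subsets, independent of $Z$, a fresh row satisfies

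$$\mathbb E\|Z_x-h(Z)_x\|^2=\alpha.\tag{4}$$

A *hint* for $\mathcal F$ is a random variable $\theta$ that is independent of all remaining positions and responses given $(Z,\mathcal F)$. Given $\mathcal F$, the remaining positions are then uniform and independent of $(Z,\theta)$. For a fresh row $x$, put

$$P=\mathbb E[Z\mid\mathcal F,\theta],\qquad\sigma=\mathrm{err}(\theta,\mathcal F)=\mathbb E\|Z_x-P_x\|^2.$$

If the history is enlarged, $\theta$ remains a hint and its error does not increase. Indeed, the old predictor is still available. Given the old history, a fresh pair for the new history is uniform on the old $X\times Y$ and independent of $(Z,\theta)$.

In Lemmas 2 and 3, all entropies, informations, laws and conditional expectations are also conditioned on $\mathcal F$, which we omit from the notation. Entropies and informations are averaged over $\mathcal F$, so every choice based on them is nonrandom.

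A *row code* $(W,f)$ is generated as follows. First $W$ is drawn from $\theta$, using new randomness. Then a fresh row $x$ is drawn. Finally $f\in[0,1]^Y$ is drawn from $(\theta,W,x)$, again using new randomness. We define

$$\text{cost}=I(\theta;W),\qquad\text{rate}=I(\theta;f\mid W,x),\qquad\text{distortion}=\mathbb E\|f-P_x\|^2.$$

All variables generated in this way are independent of $Z$ given $\theta$.

**Lemma 2** *Suppose that $\Gamma(a,b)\le\varepsilon ab$. Given a row code with rate $\rho$ and distortion $e$, put*

$$\bar\varepsilon=K\varepsilon+\frac{4\sigma+8e}{K}+4\alpha.$$

*Then there is a row code $(W',f')$ with rate at most $\bar\varepsilon b$, distortion at most $e+2\bar\varepsilon$, and cost larger by at most $Ka\rho$. If $e=0$ and $a=1$, the cost is unchanged. If $b=1$, then $f'$ is a function of $(W',x)$.*

**Proof** Draw $Ka$ copies $(x_s,f_s)$ of $(x,f)$, independently given $(\theta,W)$. Define

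$$W_s=(W,x_1,f_1,\dots,x_s,f_s),\qquad P^{(s)}=\mathbb E[P\mid W_s]=\mathbb E[Z\mid W_s],\qquad g_s=P^{(s)}_{x_s}.$$

Let $e_s=\mathbb E\|P_{x_s}-g_s\|^2$. Then $e_1\le e$. For $s\le t$, exchangeability of the copies gives $\mathbb E\|P_{x_s}-P^{(t)}_{x_s}\|^2=e_t$. By orthogonality,

$$\mathbb E\|g_s-P^{(t)}_{x_s}\|^2=e_s-e_t.$$

In particular $e_s$ is nonincreasing. Among the $K$ consecutive blocks of $a$ indices, choose a block $A$, with last index $t$, such that $e_s-e_t\le e/K$ for all $s\in A$. If $e=0$, choose the first block.

Draw $Z^1,\dots,Z^K$ independently from the law of $Z$ given $W_t$, and let $\hat P=K^{-1}\sum_kh(Z^k)$. On row $x_s$, for $s\in A$, the average of the $Z^k$ is at expected squared distance $(\sigma+e_t)/K$ from $P^{(t)}$. By (4) and convexity, it is at expected squared distance at most $\alpha$ from $\hat P$. Hence

$$\mathbb E\|g_s-\hat P_{x_s}\|^2\le3\Big(\frac{\sigma+2e}{K}+\alpha\Big)\qquad(s\in A).\tag{5}$$

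Next draw independent fresh columns $\mathbf y=(y_1,\dots,y_b)$. Draw independent bits $w_{sj}$ with means $p_{sj}=\frac14+\frac12g_s(y_j)$, for $s\in A$ and $j\le b$. Write $w_s=(w_{sj})_j$, and set

$$I_s=I(g_s;w_s\mid W_{s-1},x_s,\mathbf y)=H(w_s\mid W_{s-1},x_s,\mathbf y)-\sum_j\mathbb E\,H(p_{sj}),$$

where $H(p)$ is the binary entropy. Given $(W_{s-1},x_s,\mathbf y)$, the vector $w_s$ is independent of the earlier vectors $w_{s'}$ and of the later rows $x_{s'}$. Its conditional entropy is therefore at most $H(w_s\mid w_{<s},x_A,\mathbf y)$. Summing gives

$$\sum_{s\in A}I_s\le H(w\mid x_A,\mathbf y)-\sum_{s,j}\mathbb E\,H(p_{sj}).$$

Given the grid $(x_A,\mathbf y)$, the restriction of $\hat P$ to it takes at most $e^{K\Gamma(a,b)}$ values. Given this restriction, bound the entropy of $w$ by its cross entropy with respect to independent bits of means $q_{sj}=\frac14+\frac12\hat P_{x_s,y_j}$. The binary relative entropy satisfies $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$. With (5), this yields

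$$\sum_{s\in A}I_s\le K\Gamma(a,b)+\frac43\sum_{s,j}\mathbb E\big(g_s(y_j)-\hat P_{x_s,y_j}\big)^2\le\bar\varepsilon ab.$$

Fix $s\in A$ with $I_s\le\bar\varepsilon b$. For $0\le j<b$, let

$$f'_j=\mathbb E[g_s\mid W_{s-1},x_s,y_1,w_{s1},\dots,y_j,w_{sj}].$$

The chain rule and the inequality $\mathrm{kl}(p\|q)\ge2(p-q)^2$ give $I_s\ge\frac12\sum_{j<b}\mathbb E\|g_s-f'_j\|^2$. So some $j$ has $\mathbb E\|g_s-f'_j\|^2\le2\bar\varepsilon$. Take $W'=W_{s-1}$, $x=x_s$ and $f'=f'_j$.

The vector $f'$ is generated from $W_s$ and new randomness, and $g_s=\mathbb E[P_{x_s}\mid W_s]$. Its distortion is therefore $e_s+\mathbb E\|g_s-f'\|^2\le e+2\bar\varepsilon$. Its rate is at most $I_s$, by data processing. Conditional independence of the copies gives $I(\theta;W')\le I(\theta;W)+(s-1)\rho$.

Finally, $s=1$ when $e=0$ and $a=1$, and $j=0$ when $b=1$. ∎

The next lemma is the only one in which the responses on a piece are used.

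**Lemma 3** *Let $\theta$ be a hint for a history $\mathcal F^-$ that contains no vertex of an $(a,b)$-piece $G'$. Let $\mathcal F$ be obtained from $\mathcal F^-$ by adding only query positions, including those of $G'$. Let $\psi'$ denote the positions of the documents of $G'$, and suppose that the responses on $G'$ satisfy $I(\theta;R_{G'}\mid\psi')\le\delta$.*

*Given a row code with rate $\rho$ and distortion $e$, and given $0<\eta\le1/6$, there is a row code with rate at most $2K\delta/a$, cost larger by at most $K\delta$, and distortion at most*

$$\frac1{1-3\eta}\Big(e+\frac{2\rho}{\eta b}+\frac{\sigma}{\eta K}\Big).$$

**Proof** *Choosing queries that reveal little.* Degrees and neighbors refer to $G'$. For a set $S$ of queries, let $R_S$ be the responses on their edges, and let

$$\iota(u\mid S)=I(\theta;R_u\mid\psi',R_S).$$

Start with $S=\varnothing$. While some $u\notin S$ has $\iota(u\mid S)>\delta\deg(u)/(2ab)$, add it to $S$. By the chain rule, the final set $S$ meets at most $2ab$ edges. So at least $2ab$ edges avoid $S$.

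Now choose queries $u_1,u_2,\dots$ outside $S$ until their neighborhoods cover at least $b$ documents. While fewer than $b$ documents are covered, fewer than $ab$ edges meet the covered documents. We can therefore always choose a query of positive degree with at least half of its neighbors uncovered. At the end fewer than $2b$ documents are covered, so $\sum_s\deg(u_s)\le4b$. Thus

$$\sum_s\iota(u_s\mid S)\le2\delta/a.\tag{6}$$

Fix a set $B$ of $b$ covered documents. For each $v\in B$, fix an index $s(v)$ such that $v$ is a neighbor of $u_{s(v)}$.

*Simulating responses.* Let $(W,f)$ be the given code. Using new randomness, perform these steps.

1. Draw a uniform injection $\chi$ of the documents of $G'$ into $Y$.
2. Draw $\Lambda_1,\dots,\Lambda_K$ independently from the law of $R_S$ given $\theta$ and $\psi'=\chi$. Put $W'=(W,\chi,\Lambda_1,\dots,\Lambda_K)$.
3. For each $k$ and $s$, independently draw a matrix $Z^{ks}$ from the law of $Z$ given $\theta$, $\psi'=\chi$ and $R_S=\Lambda_k$.
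4. For the fresh row $x$, draw independent bits $\xi^{ks}_v$ with means $Z^{ks}_{x,\chi(v)}$, where $v$ ranges over the neighbors of $u_s$.

By conditional independence, $I(\theta;W')\le I(\theta;W)+K\,I(\theta;R_S\mid\psi')$. So the cost grows by at most $K\delta$.

We claim that

$$I(\theta;\xi^{ks}\mid\chi,\Lambda_k,x)=\iota(u_s\mid S).\tag{7}$$

By construction, $(\theta,\chi,\Lambda_k,Z^{ks})$ has the law of $(\theta,\psi',R_S,Z)$. The two sides of (7) thus differ only in using row $x$ in place of row $\phi(u_s)$. Given $\mathcal F^-$, the added query positions are independent of $(Z,\theta)$. Each side is therefore the average of the same function of $\mathcal F^-$, the document positions, the positions $\phi|_S$, and that row. Given the first three, both $x$ and $\phi(u_s)$ are uniform on the rows used by neither $\mathcal F^-$ nor $S$. This proves (7).

The vectors $\xi^{ks}$ are independent given $(\theta,W',x)$, and the law of each depends only on $(\theta,\chi,\Lambda_k,x)$. Subadditivity of entropy, together with (6) and (7), gives

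$$I(\theta;\xi\mid W',x)\le2K\delta/a.\tag{8}$$

*Recovering the row.* For $v\in B$, write

$$\bar\xi_v=\frac1K\sum_k\xi^{k,s(v)}_v=P_{x,\chi(v)}+\beta_v+\zeta_v,\qquad\beta_v=\frac1K\sum_kZ^{k,s(v)}_{x,\chi(v)}-P_{x,\chi(v)}.$$

Given $(\theta,W,x,\chi)$ and for a fixed $v$, the $K$ matrices in this average are independent, each with the law of $Z$ given $\theta$. Hence $\beta_v$ has conditional mean zero and $\mathbb E\beta_v^2=\sigma/K$. Given all variables drawn before step 4, the $\zeta_v$ are independent and centered, and each lies in an interval of length one.

Let $\pi$ be the law of $f$ given $(W,x)$, and let $\pi^*$ be its law given $(\theta,W,x)$. Then $\mathbb E\,\mathrm{KL}(\pi^*\|\pi)=\rho$. Let $\hat\pi$ minimize, over distributions $\tau$,

$$\int\frac1b\sum_{v\in B}\big(f(\chi(v))-\bar\xi_v\big)^2\,d\tau(f)+\frac2{\eta b}\mathrm{KL}(\tau\|\pi).$$

Draw $f'$ from $\hat\pi$. Since $\hat\pi$ depends only on $(W',x,\xi)$, inequality (8) bounds the rate of $(W',f')$.

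It remains to bound its distortion $e'$. Put $\Delta=f-P_x$. Let $\langle\cdot,\cdot\rangle_B$ and $\|\cdot\|_B$ denote the inner product and norm averaged over $v\in B$, with $\Delta$ evaluated at $\chi(v)$. Up to a term that does not involve $f$, the squared loss above equals

$$\mathcal L(f)=\|\Delta\|_B^2-2\langle\Delta,\zeta\rangle_B-2\langle\Delta,\beta\rangle_B.$$

Because $\pi^*$ depends only on $(\theta,W,x)$, we have $\mathbb E\int\mathcal L\,d\pi^*=e$. With $D=\mathbb E\,\mathrm{KL}(\hat\pi\|\pi)$, minimality gives

$$\mathbb E\int\mathcal L\,d\hat\pi+\frac{2D}{\eta b}\le e+\frac{2\rho}{\eta b}.\tag{9}$$

For fixed $f$ and given $(\theta,W,x)$, we have

$$\mathbb E\exp\Big(\eta b\big[(1-\eta)\|\Delta\|^2-\|\Delta\|_B^2\big]\Big)\le1,\qquad\mathbb E\exp\Big(\eta b\big[2\langle\Delta,\zeta\rangle_B-\eta\|\Delta\|_B^2\big]\Big)\le1.$$

The first inequality uses $e^{-\eta z}\le1-\eta(1-\eta)z$ on $[0,1]$. It also uses the fact that exponential moments of a sum sampled without replacement are at most those with replacement (Hoeffding, 1963, Theorem 4). The second is Hoeffding's lemma for the $\zeta_v$.

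Apply $\int F\,d\hat\pi\le\mathrm{KL}(\hat\pi\|\pi)+\log\int e^F\,d\pi$, followed by Jensen's inequality. Each of the two square brackets then has expected $\hat\pi$-average at most $D/(\eta b)$. Also $2\langle\Delta,\beta\rangle_B\le\eta\|\Delta\|_B^2+\|\beta\|_B^2/\eta$. Therefore

$$\begin{aligned}\mathbb E\int\mathcal L\,d\hat\pi&\ge(1-2\eta)\,\mathbb E\int\|\Delta\|_B^2\,d\hat\pi-\frac D{\eta b}-\frac\sigma{\eta K}\\&\ge(1-3\eta)e'-\frac{2D}{\eta b}-\frac\sigma{\eta K}.\end{aligned}$$

Combining this with (9) finishes the proof. ∎

We next choose the shapes. Let $b_i=2^i$ for $i\ge0$, and let $a_i\ge1$ be the least power of two with $\Gamma(a_i,b_i)\le\varepsilon a_ib_i$. Let $L$ be the least $i$ with $a_i=1$. A shape with $ab>2N$ is unfilled, and $\varepsilon\ge\Psi$. Hence these numbers exist and $L+1\le\ell$.

For every $i<L$, the graph fills $(\lambda Ka_i,\lambda b_{i+1})$. Otherwise

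$$\Gamma(a_i/2,b_i)\le\Gamma(\lambda Ka_i,2\lambda b_i)\le2\lambda^2K\Psi a_ib_i=\varepsilon\,(a_i/2)\,b_i,$$

contrary to the choice of $a_i$.

A *batch* consists of one $(Ka_i,b_{i+1})$-piece for each $i<L$. By Lemma 1, $G$ contains $\ell J$ batches whose pieces are all vertex-disjoint. If $L=0$, the batches are empty.

**Lemma 4** *Let $\theta$ be a hint for a history $\mathcal F_0$, and take $J$ batches with no vertex in $\mathcal F_0$. There are a history $\mathcal F$, extending $\mathcal F_0$ only within these batches, and a hint $\theta'$ for $\mathcal F$, such that*

$$I(Z;\theta'\mid\mathcal F)\le\tfrac1{16}I(Z;\theta\mid\mathcal F_0),$$

$$\mathrm{err}(\theta',\mathcal F)\le\Big(1+\frac1{2\ell}\Big)\mathrm{err}(\theta,\mathcal F_0)+60\ell^2(K\varepsilon+4\alpha).$$

**Proof** Let $T=I(Z;\theta\mid\mathcal F_0)$ and $\delta=T/J$. Let $O_j$ denote the positions and responses of batch $j$. The chain rule and data processing give

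$$\sum_jI(\theta;O_j\mid\mathcal F_0,O_{<j})\le T.$$

Fix an index $j$ whose term is at most $\delta$. Put $\mathcal F^-=(\mathcal F_0,O_{<j})$, and obtain $\mathcal F$ by adding the query positions of batch $j$. Every piece of this batch satisfies the hypothesis of Lemma 3. Let

$$\sigma=\mathrm{err}(\theta,\mathcal F)\le\mathrm{err}(\theta,\mathcal F_0),\qquad\kappa=K\varepsilon+\frac{4\sigma}K+4\alpha,\qquad\eta=\frac1{6\ell}.$$

Begin with the code in which $W$ is constant and $f=P_x$. It has cost and distortion zero. Lemma 2 with shape $(1,b_L)$ turns it into a code of cost zero, rate at most $2\kappa b_L$ and distortion $e_L\le4\kappa$.

For $i=L-1,\dots,0$, apply Lemma 3 to the $(Ka_i,b_{i+1})$-piece of batch $j$, and then Lemma 2 with shape $(a_i,b_i)$. The first application adds at most $K\delta$ to the cost and leaves rate at most $2\delta/a_i$. The second adds at most $2K\delta$ to the cost.

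As long as the distortions met so far are at most $K\kappa/8$, we have $\bar\varepsilon\le2\kappa$ in Lemma 2. The code after step $i$ then has rate at most $2\kappa b_i$ and distortion

$$e_i\le\frac{e_{i+1}+4\kappa/\eta+\kappa/(4\eta)}{1-3\eta}+4\kappa\le\frac{e_{i+1}+5\kappa/\eta}{1-3\eta}.$$

The same bound covers the intermediate code of step $i$. Since $(1-3\eta)^\ell\ge1/2$, induction shows that all distortions are at most $10\ell\kappa/\eta=60\ell^2\kappa$. This is at most $K\kappa/8$, as required.

Let $\theta'$ be the variable $W$ of the last code. It is a hint for $\mathcal F$, and

$$I(Z;\theta'\mid\mathcal F)\le I(\theta;\theta'\mid\mathcal F)\le3K\ell\delta=T/16.$$

Since $b_0=1$, the last $f$ is a function of $(\mathcal F,\theta',x)$. By orthogonality, $\mathrm{err}(\theta',\mathcal F)\le\sigma+60\ell^2\kappa$. Substituting $K=480\ell^3$ gives the stated bound. ∎

These lemmas now yield the theorem.

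**Proof of Theorem 1** Start with the empty history. Let the first hint be $Z$ with its entries rounded to multiples of $1/N$. Its error is at most $1/N$, and its entropy is at most $(N+1)^3$. Apply Lemma 4 a total of $\ell$ times, with new batches each time. The final history and hint satisfy

$$I(Z;\theta\mid\mathcal F)\le\frac{(N+1)^3}{16^\ell}\le\frac1N,\qquad\mathrm{err}(\theta,\mathcal F)\le\frac2N+120\ell^3(K\varepsilon+4\alpha).$$

By Pinsker's inequality, the expected squared difference between $\mathbb E[Z\mid\mathcal F,\theta]$ and $\mathbb E[Z\mid\mathcal F]$ at a fresh pair is at most $I(Z;\theta\mid\mathcal F)/2$. The positions of the test vertices form a fresh pair. So the strategy that predicts with $\mathbb E[Z\mid\mathcal F]$, which uses no hint, has

$$\mathbb E\big[\mathrm{risk}(Z)-480\ell^3\alpha(Z)\big]\le\frac3N+120\ell^3K\varepsilon.\tag{10}$$

The strategies form a finite-dimensional cube, on which the risk is convex and continuous. For a continuous convex-concave payoff on compact convex sets, minimum and maximum can be interchanged (Sion, 1958). Since (10) holds for every finitely supported prior, every finite set of matrices admits one strategy that meets the bound at each of them. By compactness, one strategy meets it at every $Z$. Hence so does the strategy in Algorithm 1.

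Now return to the original problem. The objects on each side, including the test object, are i.i.d. Therefore $(\phi,\psi)$ is independent of the two lists formed in Algorithm 1. Given the lists, the data are exactly those of the game, with $Z$ equal to the matrix of values of $r$. Moreover,

$$\mathbb E\,\alpha(Z)\le\inf_{h\in\mathcal H}\mathbb E\big(h(x,y)-r(x,y)\big)^2.$$

Averaging over the lists and using $\ell^3K\varepsilon=O(\ell^{23}\Psi)$ proves the theorem. ∎

### B.2 Proof of Theorem 2

**Proof** By Section 3.1, there is an unfilled shape with $a,b\le3N$ and $\Gamma(a,b)\ge\Psi ab/4$. Fix a grid $x_1,\dots,x_a$, $y_1,\dots,y_b$ attaining $\Gamma(a,b)$. Choose one member of $\mathcal H$ for each pattern on this grid. Let $r$ be uniform among these members, and let $Z$ be its pattern. Then $H(Z)=\Gamma(a,b)\ge\log2$.

We first find a subgrid with many unpredictable cells. For $A\subseteq[a]$ and $B\subseteq[b]$, put

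$$\Sigma(A,B)=\sum_{z\in A\times B}H\big(Z_z\mid Z_{(A\times B)\setminus\{z\}}\big).$$

Fix $A,B$ attaining the maximum value $\Sigma$.

Permute the $a$ rows and the $b$ columns at random, and expand $H(Z)$ cell by cell in lexicographic order. The term at $(i,j)$ is at most the entropy of that cell given the rest of the leading $i\times j$ block. Given the rows and columns of this block, its corner is a uniform cell. The expected term is therefore at most $\Sigma/(ij)$, and

$$\Gamma(a,b)\le\Sigma\,(1+\log a)(1+\log b)\le C\ell^2\Sigma.$$

For $p\le1/2$ and $0<\tau<1$, the binary entropy satisfies

$$H(p)\le p\log(e/p)\le2p(1-p)\log(1/\tau)+\tau.$$

Take $\tau=\Sigma/(2ab)$, so that $\log(1/\tau)\le C\ell$. Summing over the cells gives

$$\sum_{z\in A\times B}\mathbb E\,\mathrm{Var}\big(Z_z\mid Z_{(A\times B)\setminus\{z\}}\big)\ge\frac{c\,\Gamma(a,b)}{\ell^3}.\tag{11}$$

Define $\mu$ by drawing a uniform index $i\in[a]$ and returning $x_i$ if $i\in A$ and $x_\varnothing$ otherwise. Define $\nu$ in the same way from $B$. Reveal all indices to the learner, which can only help it.

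Fix a cell $z\in A\times B$ and a minimizing pair $\mathcal U',\mathcal V'$ in (1). If some edge has index pair $z$, then one of three things happens. A vertex of $\mathcal U'$ has the row index of $z$, or a vertex of $\mathcal V'$ has its column index, or an edge avoiding both sets has both indices. By the union bound, this has probability at most $M_G(a,b)/(ab)<1/2$.

If no edge has index pair $z$, all responses are determined by the indices and by $Z_{(A\times B)\setminus\{z\}}$. This is because pairs containing a null object carry no information. The expected squared error at $z$ is then at least the corresponding term of (11).

The test pair has index pair $z$ with probability $1/(ab)$. The average risk is therefore at least $c\,\Gamma(a,b)/(ab\,\ell^3)$, and some $r$ attains at least the average. ∎

### B.3 Proof of Theorem 3

**Proof** For binary predictions, squared error is classification error, so Theorem 2 gives the lower bound.

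For the upper bound, round the output of Algorithm 1 at $1/2$. The classification error is at most four times the squared error, and the approximation term vanishes. The term $C/N$ is absorbed because $(3N,1)$ is unfilled, which gives $\Psi\ge(\log2)/(3N)$. ∎

### B.4 Proof of Theorem 4

**Proof** On $\min(a,d_x)$ coordinate queries and $\min(b,d)$ coordinate documents, every sign matrix has rank at most $d$. All patterns therefore occur. The same holds with the two sides exchanged, so $\Gamma(a,b)\ge\omega(a,b)\log2$.

For the converse, put $a'=\min(a,d_x)$ and $b'=\min(b,d_y)$. The queries of a grid span at most $a'$ dimensions, and its documents at most $b'$. The scores on the grid are thus linear functions of $a'b'$ parameters. They are also quadratic functions of $d(a'+b')$ parameters. The smaller of these two counts is at most $2\omega(a,b)$.

A family of $t$ polynomials of degree at most two in $p$ real variables has at most $(Ct)^p$ sign vectors in $\{-,0,+\}^t$ (Warren, 1968; Pollack and Roy, 1993). Hence $\Gamma(a,b)\le C\omega(a,b)\log(2ab)$. Restricting to $a,b\le3N$ gives

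$$\Phi(G)\log2\le\Psi(\mathcal B_d,G)\le C\ell\,\Phi(G),$$

and Theorem 3 proves the first statement.

For the second, apply Theorem 1 to the class of functions $\lfloor Ng(x^\top L_xL_y^\top y)\rfloor/N$. Since $g$ is monotone, each value is determined by comparing the score with at most $N$ fixed thresholds. The same count gives $\Gamma(a,b)\le C\omega(a,b)\log(2abN)$, so again $\Psi\le C\ell\,\Phi(G)$. The approximation error is at most $1/N^2$. Since $\Phi(G)\ge1/(3N)$, the remaining terms are absorbed. ∎

### B.5 Proof of Theorem 5

**Proof** By (2), a shape is unfilled exactly when $a>2n$, $b>2m$ or $ab>2N$. The upper bound follows from

$$\frac{\omega(a,b)}{ab}\le\min\Big\{1,\ \frac{d_x}a,\ \frac{d_y}b,\ \frac{d\max(d_x,d_y)}{ab}\Big\}.$$

For the lower bound, assume by symmetry that $d_x\ge d_y$. The shapes $(2n+1,1)$, $(1,2m+1)$ and $(\lfloor2N/d\rfloor+1,\,d)$ are unfilled. At these shapes, $\omega(a,b)/(ab)$ is at least a constant times $\min(1,d_x/n)$, $\min(1,d_y/m)$ and $\min(1,dd_x/N)$, respectively. ∎
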